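# A SUBEXPONENTIAL GRADIENT PROJECTION ALGORITHM FOR RELAXATION METHODS WITH COUPLING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mohammed, Hummel and Zucker find the steepest feasible direction at a point of a simplex in at most $\#D+1$ passes, where $D$ is the set of zero coordinates. We extend their theorem, with the same bound on the passes, to a product of any number of simplices cut by $r$ arbitrary linear constraints. The norm may be Euclidean or $(\|v\|^2+\|Gv\|^2)^{1/2}$, where $G$ has $s$ rows. With $n$ coordinates in all and $k=\max(r+s,2)\le n$, the exact direction is found in an expected
$$O\big(n^2k^3\log n+n\,2^{O(\sqrt{k\log k})}\big)$$
real arithmetic operations, square roots included, whatever the sizes of the numbers. Among bounds that are polynomial in $n$ and independent of the data, the best earlier dependence on $k$ known to us is $k^{O(k)}$. The improvement concerns growing $k$; for fixed $k$, earlier methods remain faster. A second algorithm gives the same subexponential dependence for the maximum norm on one simplex, and for every linear program with $k$ rows and bounded variables.

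## Section 1. Formulation of the Projection Problem

Let the indices $1,\dots,n$ be partitioned into sets called *objects*, and let
$$\mathbb K=\Big\{x\ge 0 \;\Big|\; \sum_{i\in O}x_i=1\text{ for each object }O,\quad a_j\cdot x\ge b_j\text{ for }j=1,\dots,r\Big\}.$$
Any of the $r$ *coupling constraints* may be an equation instead of an inequality.

Fix $x\in\mathbb K$, put $D=\{i\mid x_i=0\}$, and discard the inequalities $a_j\cdot x\ge b_j$ that are slack at $x$. The tangent cone at $x$ is
$$T=\Big\{v \;\Big|\; \sum_{i\in O}v_i=0\text{ for each }O,\quad v_i\ge0\text{ for }i\in D,\quad a_j\cdot v\ge0\text{ for each remaining }j\Big\},$$
where $a_j\cdot v=0$ if constraint $j$ is an equation. Given $q\in\mathbb R^n$ and an $s\times n$ matrix $G$, we consider

**Problem P:** Maximize $q\cdot u$ over all $u\in T$ with $\|u\|^2+\|Gu\|^2\le1$.

With one object and $r=s=0$, this is the problem solved in [1].

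In relaxation labeling [2], each object carries a distribution on its labels, and $u$ is the direction in which the distributions are updated. Without coupling, the objects can be treated one at a time. Coupling constraints appear when, for example, the total weight given to a label is limited. The matrix $G$ supplies a low-rank curvature correction to the Euclidean norm.

We count comparisons, the four arithmetic operations and square roots on real numbers. Throughout,
$$k=\max(r+s,2)\le n,\qquad E(k)=2^{O(\sqrt{k\log k})}.$$
The number of objects does not enter $k$. We solve Problem P in $O(n^2k^3\log n+nE(k))$ expected operations (Theorem 1). This is polynomial in $n$ for $k=O(\log^2n/\log\log n)$, whereas a factor $k^{O(k)}$ is polynomial only for $k=O(\log n/\log\log n)$.

## Section 2. Solution methodology

We first remove $G$. Append $s$ coordinates, belonging to no object and not to $D$, on which $q$ vanishes, and add $s$ equations making them equal to $Gv$. The norm becomes Euclidean, and $n$ at most doubles. From now on $n$ denotes the new dimension.

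Let $A$ be the matrix of the coupling rows, of which there are at most $k$. Let $\Lambda$ be the set of multiplier vectors $\lambda$, one entry per row, with $\lambda_j\ge0$ on the inequality rows. We shall use only that the objects are disjoint and that each has an index outside $D$. Coordinates in no object are allowed, inside or outside $D$.

Let $y$ be the point of $T$ nearest to $q$. Then $q\cdot v\le y\cdot v$ for $v\in T$, and $q\cdot y=\|y\|^2$. Hence $u=y/\|y\|$ solves Problem P, with $u=0$ if $y=0$.

Zoutendijk [3] gave finite methods for problems of this form. For one uncoupled simplex, the short loop of [1] finds $y$ in at most $\#D+1$ passes. Median search finds it in linear time [4]; see [5] for practical variants.

With coupling constraints, the standard tool is Megiddo's multidimensional search [6]. It gives linear time, for fixed $k$, for separable quadratic programs [7] and for $\ell_1$ fitting [8]. Related methods handle linear programs with linking constraints [9, 10]. These methods recurse on the dimension of the multiplier space. The best dependence on $k$ that we know for such a search is $k^{O(k)}$ [11]. For rational data there are also polynomial algorithms [12], but their operation counts grow with the length of the numbers.

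Much better dependence on the dimension is known for ordinary linear programs. The following result combines the work of Clarkson [13], Kalai [14], Matoušek, Sharir and Welzl [15], and Gärtner [16]; see [17].

**Fact.** *A linear program with $m$ constraints in $O(k)$ variables can be solved, with optimal multipliers or a certificate of infeasibility or unboundedness, in $O(k^2m+E(k))$ expected operations. The same bound holds for finding a nearest pair of points in two nonempty polyhedra in $\mathbb R^{O(k)}$ given by $m$ inequalities.*

Applied directly to Problem P, this gives $E(n)$. Passing to the $k$ multipliers does not help by itself. The dual objective is a sum of many piecewise quadratic terms, and its minimizer may depend on all of them. The sampling methods behind the Fact need an optimum determined by a few constraints.

We replace the troublesome part of that sum by a maximum, which the Fact can handle. The solution of the modified problem need not have the correct signs. It does reveal, within a polynomial factor, the size of the coordinates of $y$ whose signs are still undecided. An approximate minimization at that scale then proves that one of them is positive.

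The plan of settling one variable per approximate solution is due to Tardos [18], and was used for quadratic programs in [19]. There the work depends on the constraint matrix. Here the coupling rows are arbitrary, and the modified problem supplies the scale.

## Section 3. The projection algorithm

The algorithm keeps a set $S\subseteq D$ of sign constraints still in force. Put
$$C_S=\Big\{v\;\Big|\;\sum_{i\in O}v_i=0\text{ for each }O,\quad v_i\ge0\text{ for }i\in S\Big\}.$$

For $g\in\mathbb R^n$ and $i$ in an object $O$, let $t_i$ be the mean of $g$ over $O\setminus S$. This is the threshold used in [1]. Put $t_i=0$ if $i$ is in no object. Define
$$h_i(g)=\begin{cases}g_i-t_i& i\notin S,\\ 0& i\in S,\end{cases}\qquad e_i(g)=g_i-t_i\quad(i\in S).$$
Let $\tau(g)$ be the largest of $0$ and the $e_i(g)$. The maps $h$ and $e_i$ are linear, and
$$g\cdot v=h(g)\cdot v+\sum_{i\in S}e_i(g)\,v_i\qquad(v\in C_S).\tag{1}$$

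Let $p(g)$ be the point of $C_S$ nearest to $g$. On each object it is the unnormalized output of the algorithm of [1], so it is computable in $O(n)$ operations by [4].

For a multiplier vector $\lambda$, write $g(\lambda)=q+A^{\mathsf T}\lambda$. We abbreviate $h(g(\lambda))$ to $h(\lambda)$, and likewise for $e_i$, $\tau$ and $p$. Finally, put
$$\Phi(\lambda)=\tfrac12\|p(\lambda)\|^2=\max_{v\in C_S}\big(g(\lambda)\cdot v-\tfrac12\|v\|^2\big).$$
The second expression shows that $\Phi$ is convex and has subgradient $Ap(\lambda)$. All these objects depend on the current $S$.

**0.** Read $q$, $D$, $A$ and the objects. Keep $S=D$ throughout step 1.

**1.** While some nonzero $d\in\Lambda$ has $h(A^{\mathsf T}d)=0$ and $e_i(A^{\mathsf T}d)\le0$ for all $i\in D$:

- delete the coordinates with $e_i(A^{\mathsf T}d)<0$, recording $y_i=0$ for them;
- turn the rows with $d_j\ne0$ into equations, and delete one of these rows.

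If no row remains, set $y:=p(q)$ and go to step 3.

**2.** LOOP:

**(a)** Minimize $\|h(\lambda)\|^2+\tau(\lambda)^2$ over $\Lambda$. Call a minimizer $\lambda^\circ$, and put $h^\circ=h(\lambda^\circ)$ and $\tau^\circ=\tau(\lambda^\circ)$. If $\tau^\circ=0$, set $y:=h^\circ$ and EXIT LOOP.

**(b)** Put $R=5n\tau^\circ$. Let $Q$ be the set of $\lambda\in\Lambda$ satisfying
$$e_i(\lambda)\le R\ \ (i\in S),\qquad \|h(\lambda)-h^\circ\|_\infty\le R,\qquad h^\circ\cdot(h(\lambda)-h^\circ)\le R^2.$$

**(c)** With $\eta=(4n)^{-9}$, find $\hat\lambda\in Q$ such that
$$\Phi(\hat\lambda)-\min_Q\Phi\le\eta\,\big(\max_Q\Phi-\min_Q\Phi\big).$$

**(d)** Remove from $S$ every $i$ with $p_i(\hat\lambda)>\tau^\circ/(15n^3)$.

END LOOP

**3.** Output $u=y/\|y\|$, or $u=0$ if $y=0$, omitting the appended coordinates.

We first check that the steps can be carried out, and count their cost.

**Proposition.** *Step 1 leaves $T$ unchanged, apart from omitting coordinates that vanish on it, and takes $O(nk^4+E(k))$ expected operations. Each pass through the loop takes $O(nk^3\log n+E(k))$ expected operations.*

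*Proof.* *Step 1.* Let $d$ be as in that step, and let $v\in T$. Each product $d_j(Av)_j$ is nonnegative, while (1) gives
$$d\cdot Av=\sum_{i\in D}e_i(A^{\mathsf T}d)\,v_i\le0 .$$
So every term on both sides vanishes. This justifies deleting the coordinates and changing the rows to equations. After the deletion, $d\cdot Av=0$ on all of $C_D$. Any one of the changed rows therefore follows from the others.

At most $k$ rows can be deleted. Each search for $d$ takes at most $2k$ linear programs, maximizing $\pm d_j$ under the stated conditions and $\|d\|_\infty\le1$. The Fact gives the cost.

*Step 2(a).* The vectors $h(\lambda)$ lie in a subspace of dimension at most $k+1$. In $O(nk^2)$ operations we obtain their coordinates $z(\lambda)$ in an orthonormal basis. The step asks for a nearest pair between the polyhedron
$$\{(\lambda,z,t)\mid\lambda\in\Lambda,\ z=z(\lambda),\ t\ge0,\ t\ge e_i(\lambda)\text{ for }i\in S\}$$
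and the subspace $z=0$, $t=0$. The Fact applies.

*The set $Q$.* It is defined by $O(n)$ linear inequalities. It has an interior, because $\Lambda$ has one and $\lambda^\circ$ satisfies the inequalities of step 2(b) strictly.

A recession direction $d$ of $Q$ lies in $\Lambda$, with $h(A^{\mathsf T}d)=0$ and all $e_i(A^{\mathsf T}d)\le0$. By (1), $A^{\mathsf T}d\cdot v\le0$ on $C_S$, and hence on the smaller cone $C_D$. Applying (1) with $D$ in place of $S$ shows that $d$ satisfies the conditions of step 1. Thus $d=0$, and $Q$ is bounded.

*Step 2(c).* Let $m\le k$ be the number of rows. We enclose $Q$ by the method of Betke and Henk [20]. For $j=1,\dots,m$, choose $c_j\neq0$ orthogonal to $w_1,\dots,w_{j-1}$. Maximize and minimize $c_j\cdot\lambda$ over $Q$, and let $w_j$ be the maximizer minus the minimizer. This takes $2m$ linear programs.

The matrix $(c_i\cdot w_j)$ is triangular with positive diagonal. Hence the $m$ slabs just found meet in a parallelepiped that contains $Q$ and has volume $V=|\det(w_1,\dots,w_m)|$. Also $Q$ contains the Minkowski average of the $m$ segments joining the optimizers, whose volume is $V/m^m$. Circumscribing the parallelepiped gives an ellipsoid containing $Q$, of volume at most $m^{3m/2}\operatorname{vol}Q$.

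Now run the ellipsoid method. If the center is outside $Q$, cut with a violated inequality. Otherwise record the center and cut with a subgradient of $\Phi$, stopping if that subgradient is zero. Each cut multiplies the volume by at most $e^{-1/(2m+2)}$ [21]; for $m=1$ it is bisection.

After $O(k^2\log n)$ cuts the volume is below $\eta^m\operatorname{vol}Q$. Let $\bar\lambda$ minimize $\Phi$ on $Q$. Then some point $\lambda'$ of the set $\bar\lambda+\eta(Q-\bar\lambda)\subseteq Q$ has been cut away, necessarily by a subgradient. The value at the center of that cut is at most
$$\Phi(\lambda')\le\min_Q\Phi+\eta\,(\max_Q\Phi-\min_Q\Phi).$$
So the best recorded center serves as $\hat\lambda$. Each cut costs $O(nk)$ operations, and the stated bound follows. ∎

## Section 4. Proof of the Algorithm

In this section $y$ denotes the true projection of $q$ onto $T$. We maintain the following invariant:

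> $y_i>0$ for every $i\in D\setminus S$.

It holds when the loop begins. Constraints that are slack at $y$ can be dropped without changing the projection. Hence $y$ is also the point nearest to $q$ among the points of $C_S$ that satisfy the coupling rows.

By the Kuhn–Tucker conditions for this polyhedral problem, there is $\lambda^*\in\Lambda$ with $y=p(\lambda^*)$. Moreover, for every $\lambda\in\Lambda$,
$$g(\lambda)\cdot y=q\cdot y+\lambda\cdot Ay\ \ge\ \|y\|^2.\tag{2}$$
Since $y\in C_S$, we have $p(\lambda)\cdot y\ge g(\lambda)\cdot y\ge\|y\|^2$. Expanding the square gives
$$\|p(\lambda)-y\|^2\le\|p(\lambda)\|^2-\|y\|^2=2\big(\Phi(\lambda)-\Phi(\lambda^*)\big).\tag{3}$$
In particular, $\lambda^*$ minimizes $\Phi$ on $\Lambda$.

Let $L=\{v\in C_S\mid v_i=0\text{ for }i\in S\}$. This is a subspace, and $h$ is the orthogonal projection onto it. The cone $C_S$ is the orthogonal sum of $L$ and $C'=C_S\cap L^\perp$. Therefore
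$$p(g)=h(g)+p'(g),$$
where $p'(g)$ is the projection of $g$ onto $C'$. The vectors $p(g)$ and $p'(g)$ agree on $S$.

**Lemma 1.** *For $v\in C'$ and $g\in\mathbb R^n$,*
$$\frac{\|v\|}{\sqrt2}\le\sum_{i\in S}v_i\le\sqrt n\,\|v\|,\qquad\qquad\frac{\tau(g)}{\sqrt2}\le\|p'(g)\|\le\sqrt n\,\tau(g).$$

*Proof.* A vector $v\in C'$ is determined by its entries on $S$, which are arbitrary nonnegative numbers. On $O\setminus S$ it is constant, with sum $-\sigma_O$, where $\sigma_O=\sum_{i\in O\cap S}v_i$. Its remaining entries are zero. Thus
$$\|v\|^2=\sum_{i\in S}v_i^2+\sum_O\frac{\sigma_O^2}{\#(O\setminus S)}\le2\Big(\sum_{i\in S}v_i\Big)^2 .$$
The second inequality of the lemma is Cauchy–Schwarz.

For $i\in S$, take the $v\in C'$ with $v_i=1$ and all other entries on $S$ zero. By (1),
$$e_i(g)=g\cdot v\le p'(g)\cdot v\le\sqrt2\,\|p'(g)\|.$$
Finally, (1) also gives
$$\|p'(g)\|^2=g\cdot p'(g)=\sum_{i\in S}e_i(g)\,p_i'(g)\le\tau(g)\sqrt n\,\|p'(g)\|.\qquad∎$$

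Write $h^*=h(\lambda^*)$ and $\beta=\|p'(\lambda^*)\|$, so that $\|y\|^2=\|h^*\|^2+\beta^2$. The next lemma is the main point. Step 2(a) measures $\beta$ within a polynomial factor, however small $\beta$ is compared with $\|y\|$ and however ill-conditioned $A$ is.

**Lemma 2.** *If $\tau^\circ=0$, then $y=h^\circ$. Otherwise*
$$\frac{\tau^\circ}{3\sqrt n}\le\beta\le3\sqrt n\,\tau^\circ,\qquad\|h^*-h^\circ\|\le3\sqrt n\,\tau^\circ,\qquad h^\circ\cdot(h^*-h^\circ)\le3n(\tau^\circ)^2 .$$

*Proof.* The pair $(h^\circ,\tau^\circ)$ is the point of least norm in the convex set
$$\{(h(\lambda),t)\mid\lambda\in\Lambda,\ t\ge\tau(\lambda)\}.$$
This set contains $(h^*,\sqrt2\beta)$, by Lemma 1. Hence
$$h^\circ\cdot(h^\circ-h^*)+(\tau^\circ)^2\le\sqrt2\,\tau^\circ\beta .\tag{4}$$

Next apply (2) at $\lambda^\circ$, and expand by (1) and Lemma 1:
$$\|h^*\|^2+\beta^2\le h^\circ\cdot h^*+\sum_{i\in S}e_i(\lambda^\circ)\,y_i\le h^\circ\cdot h^*+\sqrt n\,\tau^\circ\beta .$$
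That is,
$$h^*\cdot(h^*-h^\circ)+\beta^2\le\sqrt n\,\tau^\circ\beta .\tag{5}$$

Adding (4) and (5),
$$\|h^*-h^\circ\|^2+(\tau^\circ)^2+\beta^2\le3\sqrt n\,\tau^\circ\beta .\tag{6}$$
If $\tau^\circ=0$, then $\beta=0$ and $y=h^*=h^\circ$. Otherwise, comparing each term on the left of (6) with the right side gives the bounds on $\beta$ and on $\|h^*-h^\circ\|$. For the last assertion, (5) gives
$$h^\circ\cdot(h^*-h^\circ)\le h^*\cdot(h^*-h^\circ)\le\sqrt n\,\tau^\circ\beta\le3n(\tau^\circ)^2.\qquad∎$$

**Lemma 3.** *If $\tau^\circ>0$, then $\|p(\hat\lambda)-y\|\le\varepsilon$, where $\varepsilon=\tau^\circ/(15n^3)$.*

*Proof.* By Lemmas 1 and 2, $\tau(\lambda^*)\le\sqrt2\beta\le R$. Lemma 2 shows that $\lambda^*$ satisfies the other inequalities of step 2(b) as well. So $\lambda^*\in Q$ and $\min_Q\Phi=\Phi(\lambda^*)$.

For $\lambda\in Q$, the definition of $Q$ and Lemma 1 give
$$\begin{aligned}2\Phi(\lambda)&=\|h^\circ\|^2+2h^\circ\cdot(h(\lambda)-h^\circ)+\|h(\lambda)-h^\circ\|^2+\|p'(\lambda)\|^2\\&\le\|h^\circ\|^2+(2n+2)R^2 .\end{aligned}$$
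The minimality in step 2(a) gives $\|h^\circ\|^2\le\|h^*\|^2+2\beta^2$. Therefore
$$2\Phi(\lambda^*)=\|h^*\|^2+\beta^2\ge\|h^\circ\|^2-\beta^2\ge\|h^\circ\|^2-R^2 .$$
So $\Phi$ varies on $Q$ by at most $3nR^2=75n^3(\tau^\circ)^2$. By (3) and step 2(c),
$$\|p(\hat\lambda)-y\|^2\le\frac{150\,n^3(\tau^\circ)^2}{(4n)^9}\le\varepsilon^2.\qquad∎$$

**Theorem 1.** *The algorithm always outputs a solution of Problem P. It makes at most $\#D+1$ passes through the loop, and its expected number of operations is*
$$O\big(n^2k^3\log n+nE(k)\big).$$
*More precisely, let $\rho$ be the ratio of the largest to the smallest positive $u_i$ with $i\in D$, or $1$ if there is none. The number $M$ of passes satisfies*
$$M\le1+\min\big\{\#\{i\in D\mid u_i>0\},\ 1+\log_n\rho\big\},$$
*and the expected cost is $O\big(nk^4+(M+1)(nk^3\log n+E(k))\big)$.*

*Proof.* Consider a pass with $\tau^\circ>0$, and let $\mu=\max_{i\in S}y_i$. By Lemmas 1 and 2,
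$$\mu\ge\frac{\beta}{\sqrt2\,n}\ge\frac{\tau^\circ}{5n^2}=3n\varepsilon .$$

An index removed in step 2(d) has $p_i(\hat\lambda)>\varepsilon$, so $y_i>0$ by Lemma 3. The invariant is therefore preserved. An index that stays has $y_i\le2\varepsilon<\mu/n$.

Thus each such pass removes at least one positive coordinate from $S$, and divides $\max_{i\in S}y_i$ by more than $n$. This proves both bounds on $M$.

In the final pass $\tau^\circ=0$, and Lemma 2 shows that $h^\circ$ is the true projection. If the loop is skipped, then $T=C_D$ and $p(q)$ is the projection. Step 3 therefore solves Problem P. The costs follow from the Proposition and $k\le n$. ∎

Two remarks describe the scope of the theorem.

First, on a single simplex the term $\|u\|^2$ may be replaced by any positive diagonal form. Count the sum constraint as one more coupling row, and rescale the coordinates.

Second, the dependence on $k$ cannot be improved without improving linear programming. Given a system $Bz=b$, $z\ge0$ with $k$ equations, take one object with coordinates $(v_0,z,t)$. Let the current point be $(1,0,0)$, impose $Bz-bt=0$, and take the objective $t$. Problem P has positive value exactly when the system is feasible.

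## Section 5. The maximum norm

Zoutendijk [3] also normalizes directions by $\|u\|_\infty\le1$. On one simplex with coupling constraints, an affine change of each coordinate turns that version of Problem P into a program
$$\text{maximize } c\cdot x\quad\text{subject to}\quad Ax\le b,\quad x\in[0,1]^n,\tag{7}$$
with $O(k)$ rows. Here $A$, $b$ and $x$ are new notation.

Because of the upper bounds, the dual of (7) has $n$ additional variables, so the Fact again does not apply directly. We replace the cube by simplices inside it, for which the dual needs only one additional variable. Local simplices of a similar kind appear in [22]. Our update of their position is the relaxation step of [23].

Put $\delta=1/(4n)$ and $z=(\tfrac12,\dots,\tfrac12)$. Perform the following round $4n^3$ times.

**1.** For this round only, reflect each coordinate with $z_i>\frac12$ by $x_i\mapsto1-x_i$. Put $a_i=\max(0,z_i-\delta)$ and
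$$X=\Big\{x\ \Big|\ x\ge a,\ \sum_i(x_i-a_i)\le\tfrac12\Big\}\subseteq[0,1]^n .$$

**2.** Maximize $c\cdot x$ subject to $Ax\le b$ and $x\in X$.

- If this is feasible, with value $v$, record a maximizer. Take $\lambda\ge0$ with $\max_X\,[c\cdot x+\lambda\cdot(b-Ax)]=v$, and put $g=c-A^{\mathsf T}\lambda$.
- If it is infeasible, take $\lambda\ge0$ with $\max_X\lambda\cdot(b-Ax)<0$, and put $g=-A^{\mathsf T}\lambda$.

**3.** Obtain $g'$ from $g$ by setting $g_i'=0$ wherever $a_i=0$ and $g_i<0$. If $g'=0$, stop. Otherwise replace $z$ by the point of the cube nearest to $z+\delta g'/\|g'\|$.

At the end, output the best recorded point. If there is none, report that (7) is infeasible.

**Theorem 2.** *For arbitrary real data with $O(k)$ rows, where $2\le k\le n$, this procedure solves (7) exactly in $O(n^4k^2+n^3E(k))$ expected operations.*

*Proof.* The dual of the program in step 2 has $O(k)$ variables and $O(n)$ constraints, so the Fact gives the cost. Every recorded point is feasible for (7). We may therefore assume that (7) has an optimum $x^*$.

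Call a round *unsuccessful* if it does not record an optimum of (7). In such a round, either case of step 2 gives
$$g\cdot x^*>\max_Xg\cdot x=g\cdot a+\frac\gamma2,\qquad\text{where }\gamma=\max(0,g_1,\dots,g_n).$$
Where $a_i=0$ we have $x_i^*-a_i\ge0$. Hence also $g'\cdot(x^*-a)>\gamma/2$, and in particular $g'\ne0$.

Let $W_+$ be the sum of the positive entries of $g'$, and $W_-$ the sum of the absolute values of its negative entries. Then $\gamma/2\ge W_+/(2n)=2\delta W_+$.

Also $0\le z_i-a_i\le\delta$ for all $i$, and $z_i-a_i=\delta$ whenever $g_i'<0$. Thus $g'\cdot(z-a)\le\delta(W_+-W_-)$. Subtracting,
$$g'\cdot(x^*-z)>\delta(W_++W_-)\ge\delta\|g'\| .$$

So step 3 decreases $\|z-x^*\|^2$ by more than $\delta^2$. This quantity starts at no more than $n/4$. Hence fewer than $n/(4\delta^2)=4n^3$ rounds are unsuccessful, and some round records an optimum. ∎

The same bound holds for exact $\ell_1$ regression with $n$ observations and $k$ unknowns. Its dual has the form (7), and complementary slackness recovers the unknowns by one more linear program in $k$ variables.

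We have not obtained a worst-case bound that is both linear in $n$ and subexponential in $k$, for either norm.

## References

1. Mohammed, J.L., R.A. Hummel, and S.W. Zucker, "A gradient projection algorithm for relaxation methods", Technical Report 66, Courant Institute, 1983.
2. Hummel, R.A., and S.W. Zucker, "On the foundations of relaxation labeling processes", IEEE Trans. Pattern Analysis and Machine Intelligence 5, 1983.
3. Zoutendijk, G., *Methods of Feasible Directions*, Elsevier, 1960.
4. Brucker, P., "An O(n) algorithm for quadratic knapsack problems", Operations Research Letters 3, 1984.
5. Condat, L., "Fast projection onto the simplex and the ℓ1 ball", Mathematical Programming 158, 2016.
6. Megiddo, N., "Linear programming in linear time when the dimension is fixed", J. ACM 31, 1984.
7. Megiddo, N., and A. Tamir, "Linear time algorithms for some separable quadratic programming problems", Operations Research Letters 13, 1993.
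8. Zemel, E., "An O(n) algorithm for the linear multiple choice knapsack problem and related problems", Information Processing Letters 18, 1984.
9. Norton, C.H., S.A. Plotkin, and É. Tardos, "Using separation algorithms in fixed dimension", J. Algorithms 13, 1992.
10. Cslovjecsek, J., F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel, "Block-structured integer and linear programming in strongly polynomial and near linear time", Proc. SODA, 2021.
11. Agarwal, P.K., M. Sharir, and S. Toledo, "An efficient multi-dimensional searching technique and its applications", Technical Report, Duke University, 1993.
12. Kozlov, M.K., S.P. Tarasov, and L.G. Khachiyan, "Polynomial solvability of convex quadratic programming", Soviet Mathematics Doklady 20, 1979.
13. Clarkson, K.L., "Las Vegas algorithms for linear and integer programming when the dimension is small", J. ACM 42, 1995.
14. Kalai, G., "A subexponential randomized simplex algorithm", Proc. STOC, 1992.
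15. Matoušek, J., M. Sharir, and E. Welzl, "A subexponential bound for linear programming", Algorithmica 16, 1996.
16. Gärtner, B., "A subexponential algorithm for abstract optimization problems", SIAM J. Computing 24, 1995.
17. Gärtner, B., and E. Welzl, "Linear programming: randomization and abstract frameworks", Proc. STACS, 1996.
18. Tardos, É., "A strongly polynomial algorithm to solve combinatorial linear programs", Operations Research 34, 1986.
19. Granot, F., and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm", Mathematical Programming 46, 1990.
20. Betke, U., and M. Henk, "Approximating the volume of convex bodies", Discrete and Computational Geometry 10, 1993.
21. Grötschel, M., L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
22. Garber, D., and E. Hazan, "A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization", SIAM J. Optimization 26, 2016.
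23. Motzkin, T.S., and I.J. Schoenberg, "The relaxation method for linear inequalities", Canadian J. Mathematics 6, 1954.
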